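\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\util}{\mathscr{U}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\title{Limits of Questionnaires that Are Truthful\\ for Every Type of Strategic Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
An inspector gives every traveller the same list of travel histories over $q$ locations, without knowing how the traveller is inclined to lie. Vora and Kulkarni bound the number of recovered histories from below by the size of the largest list on which every type of traveller is truthful. We ask how far bounds of this kind can be improved. Let $2\le k\le q$. If every type loses by cyclically permuting at most $k$ locations, then such lists attain the growth rate $k$. For every $q$, we construct a finite set of types with this property for which they cannot exceed the rate $6k$, although the optimal questionnaire has asymptotic rate at least $q-1$. For $k=2$, we replace $6k$ by $2+\delta$ for any $\delta>0$. We also consider costs that depend only on the risk categories of the locations, with one type for each assignment of categories. A single profitable cycle of categories then bounds the rate of such lists by a constant independent of $q$.

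\section{Introduction}

A health inspector wants to know where a traveller has been on each of the last $n$ days. The traveller may prefer to be believed to have been elsewhere, and this preference depends on a private \textit{type}. Vora and Kulkarni \cite{VK} showed that the inspector does best by publishing a list of histories and accepting whichever one the traveller selects. Their lower bounds on the number of recovered histories come from lists on which a traveller of any type, whose history is listed, strictly prefers to report it. We call such a list a \textit{universal questionnaire}. How large can it be?

If two types have opposite preferences, a universal questionnaire has only one entry. The question is of interest when the types have enough in common for long histories to help. The standard device is a quota, which lists only histories with a prescribed number of visits to each location. A lie must then permute locations along cycles. Call a type \textit{$k$-monotone} if it loses on every cycle of at most $k$ locations. For such types, a quota on $k$ of the $q$ locations is universal and has about $k^n$ entries. It leaves all the other locations unused, and a single type can allow far more. One might therefore expect the best universal rate to grow with $q$.

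We show that in general it does not. Our results are as follows.
\begin{itemize}
\item For all $q\ge k\ge2$, there is a finite set of $k$-monotone types whose universal questionnaires have at most $(6k)^n$ entries, although each type is honest on $q-1$ locations (Theorem~\ref{thm:k}). Thus the worst-case rate is $k$ up to a factor of $6$. For $k=2$, its infimum over finite sets of types is exactly $2$ (Theorem~\ref{thm:two}).
\item Suppose each traveller privately sorts the locations into $r$ categories, every sorting is possible, and a fixed matrix gives the cost of a lie in terms of the two categories involved. Suppose lies within a category are costly. The best universal rate is at least $q/r$ if no cycle of categories is profitable. Otherwise it is bounded independently of $q$ (Theorem~\ref{thm:cat}).
\item Suppose each traveller has an arbitrary private ranking of the locations, gains $1$ by an overstatement and loses an integer amount $M$ by an understatement, where $2\le M\le q$. Then the best universal questionnaires carry $\Theta(\log M)$ bits per day. A questionnaire that recovers different histories from different types carries $(1-O(1/M))\log q-O(1)$ bits per day for every type at once (Corollary~\ref{cor:rank}).
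\end{itemize}
The last two upper bounds come from a theorem about arbitrary large sets of words (Theorem~\ref{thm:rot}).

Quotas were used to link decisions by Jackson and Sonnenschein \cite{JS}, and cycle conditions for incentive compatibility go back to Rochet \cite{Ro}. For one type, the quota bound is in \cite{VK2}; our lower bound of $k$ is the same argument, and our contribution is the converse. The closest result for several types is the theorem of Gargano, K\"orner and Vaccaro \cite{GKV}. It applies when no lie is strictly profitable, and says that, at a fixed composition, a family of types allows the same rate as its worst member. For three locations, the optimality of the rate $2$ follows from the Sperner capacity of the cyclic triangle \cite{CFGLS}. Lindzey \cite{Li} recently proved that a family of permutations of $[n]$, any two of which have a pair of letters in exchanged positions, has at most $2^n$ members. That theorem concerns words without repeated letters, whereas here $n$ may be much larger than $q$. Our proofs borrow the passage to a spread family from \cite{ALWZ} and resampling from a posterior from \cite{MNSZ}. The path of colourings in Theorem~\ref{thm:rot} was suggested by the Maurey--Pisier proof of Gaussian concentration \cite{Pi}.

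\section{Problem formulation}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$, $H$ is entropy and $h$ is the binary entropy function. Maps on an alphabet act on words letter by letter. The \textit{composition} of a word is its vector of letter counts. For $S\subseteq[n]$, the partial word $x_S$ records both the set $S$ and the letters $x_i$, $i\in S$.

\subsection{Model}
We use the model of \cite{VK}. There is a set $\X$ of $q$ locations, a finite set $\Lambda$ of types and a prior $\Pbb_\Lambda$. A traveller of type $\lambda$ who was at $a$ and is believed to have been at $b$ gets utility $\util(b,a,\lambda)$, and utilities are additive over days. The \textit{cost} of a report is
\[
c_\lambda(a,b)=\util(a,a,\lambda)-\util(b,a,\lambda),\qquad
c_\lambda(x,y)=\sum_{i=1}^n c_\lambda(x_i,y_i)\quad (x,y\in\X^n).
\]
Always $c_\lambda(a,a)=0$. The other values are arbitrary, so we specify a type by the costs of its lies.

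\subsection{Game formulation}
The inspector commits to a questionnaire $I\subseteq\X^n$, the traveller selects a best entry, and ties are resolved against the inspector. The histories recovered from type $\lambda$ form the \textit{$\lambda$-partition}
\[
\bar I_\lambda=\{x\in I: c_\lambda(x,y)>0\ \text{ for all } y\in I\setminus\{x\}\}.
\]
By \cite[Theorem 4.2]{VK}, the rate of information extraction in a Stackelberg equilibrium is
\[
R_n=\Big(\max_{I\subseteq\X^n}\sum_{\lambda}\Pbb_\Lambda(\lambda)\,|\bar I_\lambda|\Big)^{1/n}.
\]

\begin{example}[Rankings]\label{eg:rank}
Let $M\ge2$ be an integer and let $\Lambda$ consist of all bijections $\lambda:\X\to[q]$, where a higher value means a safer location. Put $c_\lambda(a,b)=-1$ if $\lambda(b)>\lambda(a)$, and $c_\lambda(a,b)=M$ if $\lambda(b)<\lambda(a)$. For $n=1$, each type reports the safest listed location, so only one history is recovered from it. For $n=2$, both entries of $\{ab,ba\}$ are recovered from every type, since the exchange costs $M-1$. However, a cyclic shift of $M+1$ locations, taken in increasing order, costs nothing. Thus a quota on $M+1$ locations fails.
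\end{example}

\subsection{Some definitions}
The \textit{sender graph} $G_\lambda^n$ of \cite{VK} joins distinct $x,y\in\X^n$ when $c_\lambda(x,y)\le0$ or $c_\lambda(y,x)\le 0$. We write $G_\lambda=G_\lambda^1$, and $\alpha$ for the independence number.

\begin{definition}[Universal rate]
A questionnaire $C\subseteq\X^n$ is \textit{universal} if $c_\lambda(x,y)>0$ for all $\lambda$ and all distinct $x,y\in C$. The largest size of such a $C$ is $\alpha_n=\alpha(\cup_\lambda G_\lambda^n)$. The \textit{universal rate} is $\Xi(\Lambda)=\lim_n\alpha_n^{1/n}$.
\end{definition}

Products of universal questionnaires are universal, so the limit exists and equals the supremum. The lower bounds of \cite[Corollary 4.3 and Theorem 4.4]{VK} are $R_n\ge\alpha_n^{1/n}\ge\alpha_1$, and $\Xi(\Lambda)$ is the most that they can give asymptotically. For comparison, serving only one type of positive prior probability gives
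\begin{equation}\label{eq:true}
\liminf_{n\to\infty} R_n\ge\min_\lambda\alpha(G_\lambda).
\end{equation}

\begin{definition}[$k$-monotone type]
A \textit{cycle} of length $m\ge2$ is a cyclic sequence $a_0,\dots,a_{m-1}$ of distinct elements. A type is \textit{$k$-monotone} if $\sum_{j\in\Z_m}c_\lambda(a_j,a_{j+1})>0$ for every cycle of locations of length at most $k$.
\end{definition}

If $x$ and $y$ have the same composition, the arcs $(x_i,y_i)$ with $x_i\ne y_i$ split into cycles, because in-degrees and out-degrees agree.

\begin{definition}[Resampling]
Let $C\subseteq\X^n$ be nonempty and let $f$ be a colouring of $\X$. To \textit{resample $x\in C$ under $f$} is to draw a uniform word from $\{y\in C:f(y)=f(x)\}$. The law of its $i$th letter is denoted by $\pi_i(\cdot\mid f,x)$.
\end{definition}

For each fixed $f$, resampling preserves the uniform distribution on $C$. Now let $f$ be a uniformly random map from $\X$ to $m$ colours, let $X$ be an independent uniform word of $C$, and let $X'$ be its resample. Given $f$ and $f(X)$, the words $X$ and $X'$ are independent and identically distributed. We put
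\begin{equation}\label{eq:kappa}
\kappa_i(C,m)=\Pbb(X_i=X_i')=\E\,\pi_i(X_i\mid f,X)=\E\sum_{a}\pi_i(a\mid f,X)^2 .
\end{equation}

\section{Results}

We first find the best universal rate that $k$-monotonicity can guarantee, up to a constant factor.

\begin{theorem}\label{thm:k}
Let $q\ge k\ge2$. Every finite set $\Lambda$ of $k$-monotone types has $\Xi(\Lambda)\ge k$. There is a finite set of $k$-monotone types, each with $\alpha(G_\lambda)\ge q-1$, for which
\[
\alpha(\cup_\lambda G_\lambda^n)\le(6k)^n\qquad\text{for all } n.
\]
\end{theorem}

\begin{proof}
The words of one composition on $k$ given locations differ by cycles of length at most $k$. They form a universal questionnaire, and the largest such class has at least $k^n/(n+1)^k$ words. This proves the first claim.

\textit{The types.} Let $\Lambda$ consist of all maps $\lambda:\X\to\{0,\dots,q-1\}$ that vanish at exactly one location. If that location is $a$, then for $b\ne b'$ put
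\[
c_\lambda(b,b')=\frac1q+
\begin{cases}
\max\{\lambda(b')-\lambda(b)-1,\,0\}, & b'\ne a,\\
k-1-\lambda(b), & b'=a.
\end{cases}
\]
Every lie that does not report $a$ is costly. Hence $\alpha(G_\lambda)\ge q-1$, and cycles avoiding $a$ are costly. A cycle $a,b_1,\dots,b_{m-1}$ with $m\le k$ costs at least
\[
m/q+\big(\lambda(b_{m-1})-(m-1)\big)+\big(k-1-\lambda(b_{m-1})\big)>0 .
\]
So all these types are $k$-monotone.

\textit{A random colouring nearly determines the word.} Let $C$ be a nonempty universal questionnaire. We claim that, for every $m\ge1$,
\begin{equation}\label{eq:change}
\sum_{i=1}^n\big(1-\kappa_i(C,m)\big)\le \frac{kn}{m}.
\end{equation}
Fix a location $a$ and a map $f:\X\setminus\{a\}\to[m]$. Let $f_j$ extend $f$ by giving $a$ the colour $j$. Draw $X^0$ uniformly from $C$. For $j=1,\dots,m$, obtain $X^j$ by resampling $X^{j-1}$ under $f_j$. Every $X^j$ is uniform on $C$. Let $\lambda$ be the type with $\lambda(a)=0$ for which $\lambda(b)$, $b\ne a$, is the rank of $f(b)$ among the distinct values of $f$. Put $d_i=\lambda(X_i^m)-\lambda(X_i^0)$, so that $\E d_i=0$.

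A coordinate holding $b\ne a$ can change only to a letter of the same $f$-colour or, at step $f(b)$, to $a$. A coordinate that leaves $a$ at step $j$ receives a letter of colour $j$. It therefore keeps that colour and never returns to $a$. Thus each coordinate $i$ is in exactly one of three cases.
\begin{itemize}
\item It never holds $a$. Then $d_i=0$ and $c_\lambda(X_i^0,X_i^m)\le 1/q+d_i$.
\item It ends at $a$. Then $c_\lambda(X_i^0,X_i^m)\le 1/q+d_i+k-1$.
\item It leaves $a$ at exactly one step $j$. It then started at $a$ or with a colour less than $j$, and it ends with colour $j$. So $d_i\ge1$ and $c_\lambda(X_i^0,X_i^m)=1/q+d_i-1$.
\end{itemize}
Since $C$ is universal, $c_\lambda(X^0,X^m)\ge0$. Taking expectations gives
\[
\sum_{j=1}^m\sum_{i=1}^n\Pbb(X_i^{j-1}=a,\ X_i^j\ne a)\le\frac nq+(k-1)\sum_{i=1}^n\Pbb(X_i^m=a).
\]
Average this over all $f$. As $f$ and $j$ vary, $f_j$ runs once through every $m$-colouring of $\X$. So the left side becomes $m\sum_i\Pbb(X_i=a,\,X_i'\ne a)$, with $X,X'$ as in \eqref{eq:kappa}. Summing over $a$ proves \eqref{eq:change}.

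\textit{Counting.} Let $X$ be uniform on $C$, let $F_0$ be a uniform $k$-colouring, and let $B_0,B_1,\dots$ be uniform subsets of $\X$, all independent. Put $F_{j+1}=(F_j,\one_{B_j})$, so that $F_j$ is a uniform colouring with $2^jk$ colours. Let $H_j=H(F_j(X)\mid F_j)$. Then $H_0\le n\log k$. Also $H_j\to\log|C|$, because $F_j$ is injective with probability tending to one.

Write $P_{ij}=\pi_i(B_j\mid F_j,X)$. Since $B_j$ is independent of $(F_j,X)$, \eqref{eq:kappa} gives
\[
\E[4P_{ij}(1-P_{ij})]=1-\kappa_i(C,2^jk).
\]
We use Tops{\o}e's inequality $h(t)\le(4t(1-t))^{1/\ln4}$ for $0\le t\le1$ \cite{To}. By the chain rule, subadditivity, Jensen's inequality and \eqref{eq:change},
\[
H_{j+1}-H_j\le\sum_{i=1}^n\E\,h(P_{ij})\le n\,(2^{-j})^{1/\ln4}=n\,e^{-j/2}.
\]
As $\sum_{j\ge0}e^{-j/2}<2.55<\log6$, we get $\log|C|\le n\log(6k)$.
\end{proof}

By \eqref{eq:true}, these types have $\liminf R_n\ge q-1$ under every prior, while no universal questionnaire certifies more than $6k$. The theorem also has a consequence that does not mention types. If the arcs $(x_i,y_i)$, $x_i\ne y_i$, split into cycles of length at most $k$ for all $x,y\in C$, then $|C|\le(6k)^n$, whatever the alphabet.

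For $k=2$, a different argument removes the constant factor.

\begin{theorem}\label{thm:two}
For every $q\ge2$ and $\delta>0$, there is a set of $q(q-1)$ types, each $2$-monotone and each with $\alpha(G_\lambda)\ge q-1$, for which $\alpha(\cup_\lambda G_\lambda^n)\le(2+\delta)^n$ for all $n$.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. For each ordered pair $a\ne b$, take the type with $c(a,b)=\varepsilon+1$ and $c(b,a)=\varepsilon-1$, whose other lies all cost $\varepsilon$. It is $2$-monotone and is honest on $\X\setminus\{a\}$. Put
\[
\Delta_{ab}(x,y)=|\{i:(x_i,y_i)=(a,b)\}|-|\{i:(x_i,y_i)=(b,a)\}| .
\]
If $C$ is universal, then $|\Delta_{ab}(x,y)|\le\varepsilon n$ for all $x,y\in C$ and all $a\ne b$.

We bound the dimension of the space of real functions on $C$. For real $s\ge0$, let $\Pc_s$ be the span of the functions that depend on at most $s$ coordinates, and let $\Pc_{-1}=\{0\}$. A product of spaces means the span of the pointwise products. For $u:\X\to\mathbb{R}$ and $S\subseteq[n]$, put $u^S(x)=\prod_{i\in S}u(x_i)$. Let $Z_{u,s}$ be the matrix with rows indexed by $C$ and columns $u^S$, $|S|=s$. Choose $v$ at which all of $Z_{v,0},\dots,Z_{v,n}$ have their largest possible ranks; any $v$ outside a proper algebraic set will do. Let $\Vc_s$ be the span of the $v^S$ with $|S|\le s$, and let $D=q^2\varepsilon n$. We claim that
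\begin{equation}\label{eq:span}
u^S\in\Vc_{|S|}\Pc_D\qquad\text{for all $u$ and $S$.}
\end{equation}
Order $\X$ arbitrarily. As power series in $t$,
\[
\prod_i\big(1+t\,u(x_i)v(y_i)\big)=\prod_i\big(1+t\,v(x_i)u(y_i)\big)\cdot\prod_{a<b}\left(\frac{1+t\,u(a)v(b)}{1+t\,v(a)u(b)}\right)^{\Delta_{ab}(x,y)} .
\]
The coefficient of $t^s$ on the left is the $(x,y)$ entry of $Z_{u,s}Z_{v,s}^{\top}$. Fix $y$ and regard the right side as a function of $x\in C$. The coefficient of $t^j$ in its first product lies in $\Vc_j$. Each coefficient of its second product is a function of the integers $\Delta_{ab}\in[-\varepsilon n,\varepsilon n]$. By interpolation, it is a polynomial in them of total degree at most $D$. Since $\Delta_{ab}(\cdot,y)\in\Pc_1$, it lies in $\Pc_D$. Thus the columns of $Z_{u,s}Z_{v,s}^\top$ lie in $\Vc_s\Pc_D$.

For $u$ near $v$,
\[
\rank(Z_{u,s}Z_{v,s}^\top)\ge\rank(Z_{v,s}Z_{v,s}^\top)=\rank Z_{v,s}\ge\rank Z_{u,s}.
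\]
So $Z_{u,s}Z_{v,s}^\top$ and $Z_{u,s}$ have the same column space, and \eqref{eq:span} holds near $v$. Membership of $u^S$ in a fixed subspace is a system of polynomial equations in $u$. Hence \eqref{eq:span} holds for all $u$.

Next we show that $\Pc_s\subseteq\Pc_{s-1}+\Vc_n\Pc_{2qD}$ for $s=0,\dots,n$. The space $\Pc_s$ is spanned by the products $\prod_a(\one_{\{a\}})^{S_a}$, where the $S_a$ are disjoint sets of total size $s$. By \eqref{eq:span}, each is a sum of terms $\psi\prod_a v^{T_a}$ with $\psi\in\Pc_{qD}$ and $\sum_a|T_a|\le s$. Let $T=\bigcup_aT_a$. If $|T|+qD<s$, the term lies in $\Pc_{s-1}$. Otherwise, at most $s-|T|\le qD$ coordinates belong to more than one $T_a$, and the term is $v^T$ times an element of $\Pc_{2qD}$.

By induction, $\Vc_n\Pc_{2qD}$ contains every function on $C$. If $\theta=2q^3\varepsilon\le1/2$, then
\[
|C|\le 2^n\dim\Pc_{\theta n}\le\big(2^{1+h(\theta)}q^{\theta}\big)^n .
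\]
This is at most $(2+\delta)^n$ for small enough $\varepsilon$.
\end{proof}

The types in these two theorems were designed for the proofs. We now work towards a bound for an arbitrary cost matrix with a profitable cycle. The first step is to find, in any large set of words, a subset in which resampling changes almost every coordinate that is allowed to vary.

\begin{lemma}\label{lem:freeze}
Let $N\ge128$ be an integer and let $p\in[N^3,2N^3]$ be prime. If $C\subseteq\X^n$ and $|C|>N^{16n}$, there are nonempty sets $C'\subseteq C$ and $J\subseteq[n]$ such that the words of $C'$ agree outside $J$ and
\[
\sum_{i\in J}\kappa_i(C',p)\le 6|J|/N.
\]
\end{lemma}

\begin{proof}
Put $K=N^{16}$ and use induction on $n$. Suppose that more than $K^{n-|S|}$ words agree on some nonempty set $S$. Then $S\ne[n]$, and we apply the induction hypothesis to these words with the coordinates in $S$ deleted. Otherwise, discard words until $|C|=K^n$, and let $X$ be uniform on $C$. Then
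\begin{equation}\label{eq:spread}
H(X)=16n\log N,\qquad \Pbb(X_S=x_S)\le K^{-|S|}\quad\text{for every fixed $S$ and $x$.}
\end{equation}
From here on, sets of coordinates may be functions of $X$.

\textit{Choosing what to condition on.} Let $F=(f_1,f_2)$ be a uniform map $\X\to\Z_p^2$, independent of $X$. Call a pair $(W,T)$ of functions of $X$ \textit{admissible} if $T\subseteq[n]$, $W$ determines $X_T$, and
\[
H(W\mid F,F(X))\le3\log N\cdot\E|T| .
\]
A constant $W$ with $T=\emptyset$ is admissible. Choose an admissible pair that maximizes $\E|T|$. By \eqref{eq:spread}, each value of $W$ has probability at most $K^{-|T|}$. Therefore
\[
16\log N\cdot\E|T|\le H(W)\le2n\log p+3\log N\cdot\E|T| .
\]
Since $2\log p\le6.5\log N$, this gives $\E|T|\le n/2$.

For $f:\X\to\Z_p$ and $x\in C$, define
\[
\rho_i(a\mid f,x)=\Pbb\big(X_i=a\mid W=W(x),\,f(X)=f(x)\big),\qquad \beta_i(x)=\E_f\,\rho_i(x_i\mid f,x),
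\]
where $\E_f$ averages over all $f$. Let $S_0(x)=\{i\notin T(x):\beta_i(x)\ge1/N\}$. We show that $\E|S_0|<2n/N$. Suppose otherwise; we will construct an admissible pair with a larger $\E|T|$.

\textit{Removing coordinates of large entropy.} Put $b=16N\log N$. Among the functions $S$ with $S(x)\subseteq S_0(x)$ for all $x$, choose one that minimizes $H(X_S)-b\,\E|S|$, and put $s=\E|S|$. Comparison with $S_0$ gives $b(\E|S_0|-s)\le H(X)$, so $s\ge n/N$. For any function $Q$ with $Q(x)\subseteq S(x)$, we have $H(X_Q\mid X_S)\le s$, because $Q$ is one of $2^{|S|}$ subsets. Comparison with $Q$ then gives
\begin{equation}\label{eq:rest}
H(X_S\mid X_Q)=H(X_S)-H(X_Q)+H(X_Q\mid X_S)\le b\,\E|S\setminus Q|+s .
\end{equation}

\textit{Describing $X_S$.} Fix $F$, and define
\[
L_i(x)=\Big\{a:\ \frac1p\sum_{t\in\Z_p}\rho_i(a\mid f_1+tf_2,x)\ge\frac1{2N}\Big\},\qquad Q(x)=\{i\in S(x):x_i\in L_i(x)\}.
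\]
The list $L_i(x)$ has at most $2N$ letters and is determined by $W(x)$ and $F(x)$. The function $z\log(en/z)$ is increasing on $[0,n]$ and bounds $nh(z/n)$ from above. Hence
\[
H(Q)\le nh(\E|Q|/n)\le s\log(en/s)\le s\log(eN).
\]
To describe $X_S$, give $Q$, then the positions of the letters of $X_Q$ in their lists, and then the rest. By \eqref{eq:rest}, for this fixed $F$,
\begin{equation}\label{eq:desc}
H(X_S\mid W,F(X))\le s\log(eN)+s\log(2N)+s+b\,\E|S\setminus Q| .
\end{equation}

Now let $F$ be random. The colourings $f_1+tf_2$, $t\in\Z_p$, are uniform and pairwise independent. So for fixed $x$ and $i\in S(x)$, the average in the definition of $L_i(x)$, taken at $a=x_i$, has mean $\beta_i(x)\ge1/N$ and variance at most $\beta_i(x)/p$. By Chebyshev's inequality,
\[
\Pbb_F\big(i\notin Q(x)\big)\le\frac{4}{p\,\beta_i(x)}\le\frac4{N^2}.
\]
Averaging \eqref{eq:desc} over $F$, and using $N\ge128$, we obtain
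\[
H(X_S\mid W,F,F(X))\le s\Big(2\log N+\log(4e)+\frac{64\log N}{N}\Big)\le3s\log N .
\]
As $S$ and $T$ are disjoint, the pair $((W,X_S),\,T\cup S)$ is admissible. This contradicts maximality.

\textit{Conclusion.} We now have
\[
\E\sum_{i\notin T}\beta_i(X)\le\E|S_0|+\frac nN\le\frac{3n}N\le\frac6N\,\E(n-|T|).
\]
Values of $W$ with $T=[n]$ contribute zero to the first and last expressions, and the other values have positive total probability. So some value $w$ has $J=[n]\setminus T\ne\emptyset$ and $\sum_{i\in J}\E[\beta_i(X)\mid W=w]\le6|J|/N$. Let $C'=\{x\in C:W(x)=w\}$. Its words agree outside $J$, and $\E[\beta_i(X)\mid W=w]=\kappa_i(C',p)$ by \eqref{eq:kappa}.
\end{proof}

The next theorem finds two words and one colouring of the alphabet under which almost every differing coordinate advances by exactly one colour. Its hypothesis does not involve $q$.

\begin{theorem}\label{thm:rot}
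Let $m\ge2$ and $N\ge128$ be integers, and let $C\subseteq\X^n$ with $|C|>N^{16n}$. There are a nonempty set $J\subseteq[n]$ and jointly distributed random words $X,Y\in C$ and colouring $\chi:\X\to\Z_m$ such that $X$ and $Y$ agree outside $J$, each $\chi(X_i)$ is uniform on $\Z_m$, and
\[
\frac1{|J|}\sum_{i\in J}\Pbb\big(\chi(Y_i)\ne\chi(X_i)+1\big)\le\sqrt{\frac{13m}{N}} .
\]
\end{theorem}

\begin{proof}
Take a prime $p\in[N^3,2N^3]$ and the sets $C',J$ of Lemma~\ref{lem:freeze}. All resampling takes place in $C'$, and we write $\kappa_i=\kappa_i(C',p)$. Choose independently a uniform word $X^0\in C'$, a uniform map $f:\X\to\Z_p$, and a set $A\subseteq\X$ that contains each location independently with probability $1/m$. Put
\[
f_t=f+(t-1)\one_A\qquad(t=1,\dots,p+1).
\]
Thus the locations in $A$ go once around $\Z_p$, and $f_{p+1}=f_1=f$. For $t=1,\dots,p$, obtain $X^t$ by resampling $X^{t-1}$ under $f_t$. Let $X=X^0$ and $Y=X^p$. Since $f_{t+1}(X_i^t)=f_t(X_i^{t-1})+\one_A(X_i^t)$,
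\begin{equation}\label{eq:shift}
f(Y_i)=f(X_i)+D_i \pmod p,\qquad\text{where } D_i=\sum_{t=1}^p\one_A(X_i^t).
\end{equation}

We show that $D_i$ is usually close to $p/m$. Given $(f,A)$, the word $X^{t-1}$ is uniform on $C'$. Given $A$, the colouring $f_t$ is uniform. So for each single $t$, the three objects $A$, $f_t$ and $X^{t-1}$ are independent. By \eqref{eq:kappa}, the variable $P_t=\pi_i(A\mid f_t,X^{t-1})$ therefore satisfies
\[
\E P_t=1/m,\qquad \E(P_t-1/m)^2\le\kappa_i/m .
\]
Moreover, $P_t$ is the conditional probability of $X_i^t\in A$ given $f,A,X^0,\dots,X^{t-1}$. Hence the variables $\one_A(X_i^t)-P_t$ are martingale differences, each of variance at most $1/m$. Write
\[
\frac{D_i}p-\frac1m=\frac1p\sum_{t}\big(\one_A(X_i^t)-P_t\big)+\frac1p\sum_t\Big(P_t-\frac1m\Big).
\]
The first term has second moment at most $1/(pm)$ by orthogonality. The second has second moment at most $\kappa_i/m$ by convexity. Consequently
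\begin{equation}\label{eq:var}
\frac1{|J|}\sum_{i\in J}\E\Big(\frac{mD_i}p-1\Big)^2\le2m\Big(\frac1p+\frac6N\Big)\le\frac{13m}N .
\end{equation}

Finally, let $\theta$ be uniform on $[0,m)$ and independent of everything else. Define $\chi(a)=\lfloor\theta+mf(a)/p\rfloor \bmod m$. The variable $U=\theta+mf(X_i)/p$, taken modulo $m$, is uniform and independent of $D_i$. So $\chi(X_i)=\lfloor U\rfloor$ is uniform. By \eqref{eq:shift}, $\chi(Y_i)=\lfloor U+mD_i/p\rfloor$ modulo $m$. Given $D_i$, this differs from $\lfloor U+1\rfloor$ with probability at most $|mD_i/p-1|$. The result follows from \eqref{eq:var} and the Cauchy--Schwarz inequality.
\end{proof}

We apply this to travellers who sort the locations into $r\ge2$ risk categories. Fix a matrix $w:[r]\times[r]\to[-1,1]$ with positive diagonal. Let $\Lambda_w$ consist of all maps $\lambda:\X\to[r]$, with costs
\[
c_\lambda(a,b)=w(\lambda(a),\lambda(b))\qquad(a\ne b).
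\]
Each type is honest within a category, so $\liminf R_n\ge q/r$ by \eqref{eq:true}. Let $\mu$ be the least mean cost $\frac1m\sum_{j\in\Z_m}w(z_j,z_{j+1})$ of a cycle of categories.

\begin{theorem}\label{thm:cat}
For every such matrix $w$ and every $q$:
\begin{enumerate}
\item[(a)] if $\mu>0$, then $\Xi(\Lambda_w)=q$;
\item[(b)] if $\mu=0$, then $\Xi(\Lambda_w)\ge q/r$;
\item[(c)] if $\mu<0$, then $\Xi(\Lambda_w)\le\lceil64r/\mu^2\rceil^{16}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $x\ne y$ have the same composition, the arcs $(\lambda(x_i),\lambda(y_i))$ with $x_i\ne y_i$ split into loops and cycles of categories. When $\mu>0$, all of these are costly. Every composition class is then universal, which gives (a).

When $\mu=0$, it is enough that one loop occurs. For a graph $L$ on $\X$, call a set of words \textit{$L$-different} if every two distinct members $x,y$ have a coordinate at which $\{x_i,y_i\}$ is an edge of $L$. We use the following case of the theorem of \cite{GKV}. Suppose that each graph $L$ of a finite family has, for infinitely many $n$, an $L$-different set of at least $2^{n\tau-o(n)}$ words in which all letters are equally frequent. Then, for infinitely many $n$, some set of at least $2^{n\tau-o(n)}$ words is $L$-different for the whole family.

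Let $L_\lambda$ join distinct locations to which $\lambda$ gives the same category. Among the words in which all letters are equally frequent, those with the most common image $\lambda(x)$ form an $L_\lambda$-different set. So the hypothesis holds with $\tau=\log(q/r)$. Take the set given by the conclusion and keep its largest composition class. This loses only a polynomial factor, and the result is universal. This proves (b).

For (c), let $z_0,\dots,z_{m-1}$ be a cycle of mean cost $\mu$, and put $N=\lceil64r/\mu^2\rceil\ge128$. Suppose $C$ is universal and $|C|>N^{16n}$. Apply Theorem~\ref{thm:rot} and consider the random type $\lambda(a)=z_{\chi(a)}$. If $\chi(X_i)=j$ and $\chi(Y_i)=j+1$, then coordinate $i$ costs $w(z_j,z_{j+1})$. For any other value of $\chi(Y_i)$, it costs at most $2$ more. As $\chi(X_i)$ is uniform and $m\le r$,
\[
\E\,c_\lambda(X,Y)\le|J|\big(\mu+2\sqrt{13r/N}\big)<0 .
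\]
But every $c_\lambda$ is nonnegative on $C\times C$, a contradiction.
\end{proof}

Thus a cycle on which the traveller breaks even leaves the universal rate linear in $q$, while any strict profit on a cycle makes it bounded. We now return to Example~\ref{eg:rank}. It shows that the universal rate can be far below what the inspector can guarantee even without knowing the prior.

\begin{corollary}\label{cor:rank}
For the types of Example~\ref{eg:rank} with $q\ge M\ge2$,
\[
M\le\Xi(\Lambda)\le(8M)^{48}.
\]
On the other hand, with $\sigma=\frac{(M-1)^2}{M(M+3)}\ge1-\frac5M$,
\[
\limsup_{n\to\infty}\ \max_{I\subseteq\X^n}\ \min_{\lambda\in\Lambda}|\bar I_\lambda|^{1/n}\ge\tfrac23\,q^{\sigma}.
\]
\end{corollary}

\begin{proof}
Every cycle contains an understatement, so the types are $M$-monotone and Theorem~\ref{thm:k} gives $\Xi(\Lambda)\ge M$. For the upper bound, put $m=2(M+1)$ and $N=16m^3\le(8M)^3$. Suppose $|C|>N^{16n}$, and apply Theorem~\ref{thm:rot}. Let $\lambda$ rank the locations in increasing order of $\chi\in\{0,\dots,m-1\}$, breaking ties arbitrarily. Coordinate $i$ is an overstatement unless $\chi(X_i)=m-1$ or $\chi(Y_i)\ne\chi(X_i)+1$. On average over $i\in J$, this exception has probability less than $2/m=1/(M+1)$. Hence $\E\,c_\lambda(X,Y)<0$, and $C$ is not universal.

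For the second claim, let $B_\lambda\subseteq\X^M$ be a largest set of words with a common value of $\sum_i\lambda(x_i)$. Then
\[
|B_\lambda|\ge q^{M-1}/M\ge\big(\tfrac23q^{1-1/M}\big)^M.
\]
A lie within $B_\lambda$ has at least one understatement and at most $M-1$ overstatements, so it is costly for type $\lambda$.

Let $\ell$ be a multiple of $q^{|\Lambda|}$. Form an array with $\ell$ columns in which each element of $\X^\Lambda$ occurs equally often as a column, and let $t_\lambda\in\X^\ell$ be its rows. For $\lambda'\ne\lambda$,
\[
c_\lambda(t_\lambda,t_{\lambda'})=\ell\,\frac{q-1}{2q}(M-1)\ge\ell(M-1)/4 .
\]
Let $j$ be the largest integer with $jM<\ell(M-1)/4$, and let $I=\bigcup_\lambda\big(\{t_\lambda\}\times B_\lambda^j\big)$. A lie gains at most $jM$ on the last $jM$ days, which does not pay for changing $t_\lambda$. Hence $\{t_\lambda\}\times B_\lambda^j\subseteq\bar I_\lambda$ for every $\lambda$. The length is $n=\ell+jM$, and $jM/n\to(M-1)/(M+3)$ as $\ell\to\infty$. The claim follows.
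\end{proof}

\begin{remark}
All our upper bounds concern universal questionnaires, and not the equilibrium rate $R_n$. Except in Theorem~\ref{thm:two}, the number of types is at least exponential in $q$. The exponents $16$ and $48$ have not been optimized. We do not know whether, for $k\ge3$, the bound $6k$ in Theorem~\ref{thm:k} can be replaced by $k+\delta$.
\end{remark}

\end{document}
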